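# The Knapsack Problem with Two Variables Is Solved by Rounding

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hirschberg and Wong showed that the knapsack problem with two variables can be solved in polynomial time. A short proof is given. Euclid's algorithm, applied to the two weights, produces a sequence of bases of the integer lattice. In one of these bases, the coordinates of an optimal solution differ by less than 2 from those of a corner of the feasible triangle. For positive real data with weights $a_1\ge a_2$ and capacity $b$, this gives an algorithm using $O(\log(2+b/a_1))$ arithmetic operations, floor included. For rational data of length $L$, the time is $O(L^2\log L\log\log L)$.

KEY WORDS AND PHRASES: knapsack problem, Euclidean algorithm, lattice basis, rounding

## 1. *Introduction*

Given positive real numbers $a_1,a_2,c_1,c_2,b$, we wish to

$$
\begin{aligned}
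\text{maximize}\quad & c_1X_1+c_2X_2\\
\text{subject to}\quad & a_1X_1+a_2X_2\le b,\qquad X_1,X_2\in\{0,1,2,\dots\}.
\end{aligned}\tag{1}
$$

Trying every value of one variable takes exponential time. Hirschberg and Wong [8] solved (1) in $O(\log b_{\max})$ iterations, where $b_{\max}$ is $b$ divided by the weight of the item with the smaller ratio $c_i/a_i$. Their running time on inputs of length $L$ is $O(L^2\log L\log\log L)$. Their proof characterizes best one-sided approximations, follows the successive records of the unused capacity, shows which records may be skipped, and analyzes the flow of control of the resulting algorithm.

We obtain the same bounds by running Euclid's algorithm on $a_1,a_2$ and rounding the points $(b/a_1,0)$ and $(0,b/a_2)$ in each basis that it produces. Correctness follows from one exchange argument and one determinant identity.

The shortest earlier proofs known to us are recursive. They cut an easy piece from the feasible region and transform the rest into a smaller instance. As we recall them, Kannan's algorithm [9] and the programming-contest method for maximizing $\alpha x+\beta\lfloor\gamma x+\delta\rfloor$ are of this kind. Related recursions for counting and describing lattice points appear in [3, 12]. Such a proof must locate the cut exactly, solve the removed piece according to the signs of the transformed objective, and carry solutions between the instances in both directions. None of these steps occurs below. The instance never changes, the objective is used only to compare candidates, and the only induction is the usual one for Euclid's algorithm.

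Another approach uses the geometry of numbers. Lenstra [10] treated any fixed number of variables, and Eisenbrand and Rote [6] and Eisenbrand and Laue [5] gave fast algorithms for general two-variable programs. These last two papers are the closest to ours in spirit. They search for a truncation of the feasible region whose lattice width is near the constant in the flatness theorem. We need neither that theorem nor the search.

Three ideas are borrowed. That one continued fraction supplies short lattice vectors at every scale is used in [4, 6]. That an extreme solution cannot be the midpoint of two other solutions was used by Hayes and Larman [7] to count vertices of knapsack polytopes. Rounding coordinates in a well-chosen basis is Babai's method [2]. Our contribution is to combine them in Theorem 1, which we have not seen elsewhere.

## 2. *A Preliminary Algorithm*

Number the items so that $a_1\ge a_2$. For $y,z\in\mathbb R^2$, write $w(z)=a_1z_1+a_2z_2$ and $\det(y,z)=y_1z_2-y_2z_1$. Throughout, $i$ is either of the indices 1, 2, and $j$ is the other. Expanding the right-hand side shows that

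$$
a_j\,|\det(y,z)|=|w(y)z_i-w(z)y_i|. \tag{2}
$$

The following is the extended Euclidean algorithm, stopped once its vectors are too long for the knapsack.

ALGORITHM 1

```
Given a₁ ≥ a₂ > 0 and b > 0.
(1) Set u = (0, 1), v = (1, −⌊a₁/a₂⌋).
(2) Output the pair (u, v). Halt if w(v) = 0 or |v₁| > b/a₁.
(3) Set t = ⌊w(u)/w(v)⌋, replace (u, v) by (v, u − tv), and go to (2).
```

LEMMA 1. *Every pair $(u,v)$ output by Algorithm 1 satisfies:*

*(a) $|\det(u,v)|=1$ and $w(u)>w(v)\ge0$;*

*(b) $u_iv_i\le0$ and $|u_i|\le|v_i|$ for $i=1,2$;*

*(c) $w(u)\,|v_i|\le a_j$ for $i=1,2$.*

*Moreover, $v_1\ne0$ in every pair, and there are at most $3+2\log_2\max(1,b/a_1)$ pairs.*

PROOF. Statements (a) and (b) hold initially, since $\lfloor a_1/a_2\rfloor\ge1$. Step (3) changes the sign of the determinant and replaces the two weights by $w(v)$ and $w(u)\bmod w(v)$, so it preserves (a). It preserves (b) because $t\ge1$, so that $v_i(u_i-tv_i)\le0$ and

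$$
|u_i-tv_i|=|u_i|+t|v_i|\ge|u_i|+|v_i|. \tag{3}
$$

By (2), (a), and (b), we have $a_j=w(u)|v_i|+w(v)|u_i|$, which gives (c).

By (3), the successive values of $|v_1|$ are at least the Fibonacci numbers $1,1,2,3,\dots$, so the $k$th is at least $2^{(k-2)/2}$. A $(k+1)$st pair is output only if this value is at most $b/a_1$. □

## 3. *The Knapsack Problem*

Call $(b/a_1,0)$ and $(0,b/a_2)$ the *corners*. Both have weight $b$.

THEOREM 1. *There are an optimal solution $X$ of (1), a corner $C$, and a pair $(u,v)$ output by Algorithm 1 such that*

$$
C-X=\xi u+\eta v\qquad\text{with}\qquad|\xi|<2,\quad|\eta|<2.
$$

PROOF. Let $X$ be an optimal solution with $X_1$ as large as possible, and let $s=b-w(X)\ge0$. For a pair $(u,v)$, say that $v$ *fits* if $|v_1|\le X_1$ and $|v_2|\le X_2$.

*If $v$ fits, then $s<w(v)$.* Otherwise $X+v$ and $X-v$ would both be feasible. Their midpoint is optimal, so both would be optimal, and one of them would have first coordinate greater than $X_1$.

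In the last pair, $w(v)=0$ or $|v_1|>b/a_1\ge X_1$, so $v$ does not fit. Take the first pair $(u,v)$ in which $v$ does not fit, and choose $i$ with $X_i<|v_i|$. Then $s<w(u)$. Indeed, either $u$ is the preceding $v$, which fits, or this is the initial pair and $X+u=X+(0,1)$ is infeasible because $X$ is optimal.

Let $C$ be the corner with $C_i=0$, and put $d=C-X$. Then

$$
0\le w(d)=s<w(u),\qquad |d_i|=X_i<|v_i|.
$$

For both $z=u$ and $z=v$, Lemma 1 gives $0\le w(z)\le w(u)$ and $|z_i|\le|v_i|$. Hence, by (2) and Lemma 1(c),

$$
a_j\,|\det(d,z)|\le w(d)\,|z_i|+w(z)\,|d_i|<2\,w(u)\,|v_i|\le2a_j.
$$

Write $d=\xi u+\eta v$. Since $|\det(u,v)|=1$, we get $|\xi|=|\det(d,v)|<2$ and $|\eta|=|\det(d,u)|<2$. □

ALGORITHM 2

```
Given positive a₁ ≥ a₂, c₁, c₂, b.
(1) For each pair (u, v) output by Algorithm 1 and each corner C:
    (i)  Write C = αu + βv, that is,
             α = det(C, v)/det(u, v),   β = det(u, C)/det(u, v).
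    (ii) List the points (⌊α⌋ + m)u + (⌊β⌋ + n)v, m, n ∈ {−1, 0, 1, 2}.
(2) Return a feasible listed point X with the greatest c₁X₁ + c₂X₂.
```

COROLLARY 1. *Algorithm 2 returns an optimal solution of (1).*

PROOF. Take $X$, $C$, and $(u,v)$ from Theorem 1. The coordinates of $X$ in the basis $u,v$ are integers, because $u,v$ are integer vectors with determinant $\pm1$. These coordinates differ from $\alpha,\beta$ by less than 2, so $X$ is listed. □

*Example.* Maximize $18X_1+11X_2$ subject to $13X_1+8X_2\le100$. The fifth pair is $u=(-3,5)$, $v=(8,-13)$. The corner $(100/13,0)$ equals $100u+(500/13)v$, and rounding gives the optimum $100u+38v=(4,6)$.

## 4. *The Running Time*

An *operation* is an addition, subtraction, multiplication, division, comparison, or floor. These are also the operations used in [8].

THEOREM 2. *For positive real data with $a_1\ge a_2$, Algorithm 2 solves (1) in at most $3+2\log_2\max(1,b/a_1)$ iterations, each of a bounded number of operations. For rational data of total binary length $L$, it takes time $O(L^2\log L\log\log L)$.*

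PROOF. Each pair contributes 32 points to be tested, so the first statement follows from Lemma 1 and Corollary 1.

For rational data, clear denominators to obtain integers of $O(L)$ bits. There are $O(L)$ iterations. Now $w(u)\ge1$, so Lemma 1 gives $|u_i|\le|v_i|\le a_j$. Every number used is obtained from the data and one such pair by a bounded number of operations, and so is a ratio of $O(L)$-bit integers. Such integers can be multiplied, and divided with remainder, in time $O(L\log L\log\log L)$ ([11]; [1, Chs. 7 and 8]). □

*Remarks.* Since $a_1$ is the larger weight, $b/a_1\le b_{\max}$. Also, $\log(b/a_1)\le|\log b|+|\log a_1|$. Thus Theorem 2 gives the iteration bounds of both Theorem 6 and Corollary 4 of [8], as well as the time bound stated there. Irrational data and the case $c_1/a_1=c_2/a_2$ need no separate treatment.

## 5. *Concluding Remarks*

The list made by Algorithm 2 does not depend on $c_1,c_2$, so one list contains an optimum for every positive objective. The capacity affects Algorithm 1 only through its stopping rule.

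The gain over earlier work is in the proof and not in speed. We have not tried to reduce the number 32, and the algorithm of [6] has a better bit complexity. The argument relies on one short sequence of bases serving at every scale, and we make no claim for more than two variables.
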